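# When Does Local Self-Supervised Learning Reach the Global Optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained with layerwise self-supervised losses (local-SSL) rival end-to-end self-supervised backpropagation (BP-SSL) on several benchmarks, but the known exact equivalence concerns linear networks. We prove an optimality theorem for a deep non-linear network of quadratic units with divisive normalization. For every data distribution, we bound the gap between the locally trained network and the Bayes classifier. The bound depends on how well the data fit the width $k$, and on a *synergy* coefficient that equals one for pixelwise augmentations and for inpainting. If the data can be represented at width $k$ and the synergy is bounded, local-SSL at the same width approaches the Bayes error with a linear readout. For fixed $k$, it does so in time polynomial in the number of pixels. No separation or spectral gap is assumed. For hidden Markov data with suitable positive pairs, overlapping receptive fields make the time polynomial in $k$ as well. On the same tree network and the same pairs, noisy BP-SSL from a random initialization can need exponentially many steps.

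## 1. Introduction

A cortical area has to choose its features without being told what later areas will need. Backpropagation (BP) avoids this difficulty by sending errors through the whole hierarchy, and no comparable mechanism is known in the brain (Lillicrap et al., 2020). Local-SSL rules give each layer its own loss instead (Löwe et al., 2019; Illing et al., 2021; Hinton, 2022). The usual objection is that a greedy layer may discard what a later layer needs (Wang et al., 2021).

Zihan et al. (2026) found that this cost can be very small: their CLAPP++ rules match BP-SSL on three image datasets. They also proved that local and global updates coincide in linear networks with orthonormal weights. Such networks never discard anything, so that theorem does not answer the objection.

We study two questions. (1) When can a deep non-linear network with bottlenecks be trained locally without losing performance? (2) Can this be done efficiently? We compare with the Bayes classifier, which no network trained by BP can beat. Our contributions are:

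- *Optimality*: For every data distribution, we bound the excess error of a locally trained network with a linear readout (Theorem 3.1). At finite synergy, the bound tends to zero whenever the network can represent the data (Corollary 3.2).
- *Depth*: For hidden Markov data, overlapping receptive fields cancel each other's errors and remove an exponential dependence on depth (Theorem 3.3).
- *Separation*: Noisy BP-SSL can be exponentially slower than local-SSL on the same network and data (Theorem 3.4).
- *Conceptual*: The obstacle to greedy learning is synergy, meaning features that matter only in combination with other parts of the image. Large synergy can also defeat any method that relies on approximate gradients (Proposition 3.5).

## 2. State of the Art

**Theory of local learning.** Layerwise learning has been analyzed for specific hierarchical generative models (Malach & Shalev-Shwartz, 2018; Korchinski et al., 2026). Wu et al. (2026) prove convergence of Forward-Forward near initialization, up to an error floor. Mansur & Zylberberg (2026) show empirically that width narrows the gap to BP-SSL. General theories of contrastive learning bound the downstream error of an encoder that nearly minimizes the loss (Arora et al., 2019; HaoChen et al., 2021). They leave open how to find that encoder.

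**Hierarchical factorization.** Before normalization, our network is a convolutional arithmetic circuit (Cohen et al., 2016). Alternating a quadratic expansion with a spectral projection is an established idea (Wiskott & Sejnowski, 2002; Grasedyck, 2010; Stoudenmire, 2018). It also underlies implicit moment estimation (Liu & Li, 2022; Diakonikolas & Kane, 2024). The projections in that work are analyzed in Euclidean norms, and passing to total variation can cost a factor exponential in the number of pixels. We avoid this by putting every layer in $\ell_1$ Lewis position (Lewis, 1978), using the iteration of Cohen & Peng (2015).

**Latent-variable models.** Spectral algorithms for latent trees and hidden Markov models need non-singular transitions, because the singular case contains noisy parity (Mossel & Roch, 2005; Hsu et al., 2012). Correlated samples can bypass this barrier (Bshouty et al., 2005). Following Kakade et al. (2023), Liu & Moitra (2025) learn every hidden Markov model in polynomial time from adaptive conditional queries. Our learner receives only passive pairs. These involve conditioning on both sides of a window, so the two access models differ.

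## 3. Local-SSL reaches the Bayes error

**Data.** A source $y$, from a finite set of any size, generates an image $x\in\{1,\dots,S\}^N$ with law $p^y$. A *label* is a finite-valued variable $t$ that is independent of $x$ given $y$. The *pair task* is to decide whether two images were generated from one source or independently, each case having probability $1/2$. The *excess error* of a classifier is its error minus the Bayes error.

Let $N=2^L$, and group the pixels into a binary tree of windows. The *context* of a window $v$ is $w_v=(y,x_{\setminus v})$. We write $p_v^w$ for the law of $x_v$ given $w_v=w$. A positive pair $(x_v,x'_v)$ consists of two independent draws of $x_v$ given a shared variable $s_v$, which is a function of $w_v$. A negative sample $x_v^-$ is an independent draw.

Two numbers describe the data. The **synergy** $\kappa$ is the smallest constant such that, for all non-leaf windows $v$ and all real functions $g$,

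$$\mathbb E\big[\mathbb E[g(x_v)\mid w_v]^2\big]\le\kappa^2\,\mathbb E[g(x_v)g(x'_v)].\tag{1}$$

In words, a feature that can be predicted from the context must also be correlated across the two views. The **misfit** at width $k$ is

$$\tau_k=\max_v\ \min_{\dim V\le k}\ \big(\mathbb E_w\,\mathrm{dist}_{1}(p_v^w,V)^2\big)^{1/2},\tag{2}$$

where $V$ is a linear space of functions of $x_v$, and $\mathrm{dist}_1$ is the $\ell_1$ distance.

**Table 1. Three kinds of positive pairs.** A latent tree has one hidden state per window, with $y$ at the root. Singular values refer to conditional expectation from a state to its parent. The entries follow directly from conditional independence.

| Positive pair | $s_v$ | Synergy | $\tau_k=0$, for example, when |
|---|---|---|---|
| Independent noise or masking at each pixel | $y$ | $1$ for all data | the $p^y$ span at most $k$ dimensions |
| Inpainting: the window is redrawn given its context | $w_v$ | $1$ for all data | the data follow any latent tree with $k$ states |
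| Same root, in a latent tree with singular values $\ge\sigma$ | $y$ | at most $\sigma^{-L}$ | the tree has $k$ states |

**Network.** Fix a width $k\ge2$, and pad the alphabet so that $S\ge k$. A leaf outputs the one-hot vector of its pixel. A unit $v$ with children $a,b$ computes

$$h_v=z_a\otimes z_b,\qquad z_v=\frac{A_vW_vh_v}{\|A_vW_vh_v\|}\in\mathbb R^k,\tag{3}$$

with $0/0=0$. The matrix $W_v$ has $k$ orthonormal rows, and $A_v$ is an invertible gain matrix. We write $z$ for the output of the root, and $m_v\in\{S,k\}$ for the dimension of $z_v$.

**Local loss.** Units are trained from the bottom up, each on $n$ fresh triples $(x_v,x'_v,x_v^-)$. With the reference $c=Wh'$, a unit minimizes

$$\mathcal L_v(W,B)=\widehat{\mathbb E}\big[-(Wh)^\top Bc+\tfrac12(Wh^-)^\top Bc\big]+\tfrac12\|B\|_F^2\tag{4}$$

over $W$ and symmetric $B$. This is the type 2 loss of Zihan et al. in the setting of their Theorem 3.3: linear $f$, optimal regularized $B$, and semi-orthonormal $W$. We halve the weight of the negatives so that the mean activity is retained.

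**Gain control.** The matrix $A_v$ is set by spontaneous activity. Let $\mu_v$ be the uniform distribution at a leaf, and recursively define the probability distribution

$$\mu_v(x_v)\propto\|A_vW_vh_v\|\,\mu_a(x_a)\,\mu_b(x_b).$$

Thus noise enters at the pixels, and each unit relays a pattern with probability proportional to its response. A unit is *calibrated* to tolerance $\zeta$ if

$$\|G_v-I\|\le\zeta,\qquad\text{where } G_v=m_v\,\mathbb E_{\mu_v}[z_vz_v^\top].\tag{5}$$

Leaves have $G_v=I$. Appendix A gives the training procedure. No unit receives any signal from above.

### 3.1. Optimality in deep non-linear networks

**Theorem 3.1.** *Let $0<\zeta,\beta\le1/2$. For any data distribution and any positive pairs as above, put*

$$\mathcal E=(5k)^L\Big[3\kappa Sk^{1/4}\Big(\tau_k+\big(\tfrac{N}{\beta n}\big)^{1/4}\Big)+2\zeta\Big].$$

*With probability at least $1-2\beta$, training takes $\mathrm{poly}(S,k^L,n,1/\zeta,1/\beta)$ operations, and both of the following hold.*

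*(a) For every label $t$, the linear classifier $\arg\max_j\langle\mathbb E[z\,\mathbf 1_{t=j}],z(x)\rangle$ has excess error at most $\mathcal E$.*

*(b) Let $B_\circ$ be the cross-covariance of $z$ between two images from one source. The sign of $z(x)^\top B_\circ z(x')$ has excess error at most $3\mathcal E$ on the pair task.*

We count real arithmetic operations, and charge polynomial cost for symmetric eigendecompositions.

*Proof.* We show that the mean activity of a unit determines the conditional law of its whole window.

**Training guarantees.** Let $\Pi_v=W_v^\top W_v$ and $\theta_w=\mathbb E[h_v\mid w_v=w]$. By Lemmas B.1 and B.2, with probability at least $1-2\beta$, every unit is calibrated within the stated time and satisfies

$$\big(\mathbb E_w\|(I-\Pi_v)\theta_w\|^2\big)^{1/2}\le\delta:=3\kappa k^{1/4}\Big(\tau_k+\big(\tfrac N{\beta n}\big)^{1/4}\Big).\tag{6}$$

We work on this event.

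**Reconstruction.** For a function $f$ of $x_v$ and a vector $\theta$, define

$$T_vf=\sum_{x_v}f(x_v)z_v(x_v),\qquad D_v\theta=m_v\langle\theta,z_v\rangle\,\mu_v,\qquad R_v=D_vT_v.$$

Then $T_vD_v=G_v$. Since $\|z_v\|\le1$, we have $\|T_vf\|\le\|f\|_1$. Cauchy–Schwarz and (5) give $\|D_v\theta\|_1\le\sqrt{2m_v}\,\|\theta\|$. At a leaf, $R_v$ is the identity. At any other unit, $\|R_v\|_{1\to1}\le\sqrt{2k}$.

Let $p$ be a probability distribution, and let $f=D_v\theta$ be a nearest point to $p$ in the range of $D_v$. Then $\|f\|_1\le2$, so $\|\theta\|\le2\|G_v\theta\|=2\|T_vf\|\le4$. Moreover $R_vf-f=D_v(G_v-I)\theta$. With $\Lambda=1+\sqrt{2k}$, it follows that

$$\|R_vp-p\|_1\le\Lambda\,\mathrm{dist}_1(p,\mathrm{range}\,D_v)+4\Lambda\zeta.\tag{7}$$

**One layer.** Let $\varepsilon_l$ be the maximum of $(\mathbb E_w\|R_vp_v^w-p_v^w\|_1^2)^{1/2}$ over units in layer $l$. Then $\varepsilon_0=0$. Take $v$ in layer $l\ge1$, with children $a,b$.

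The context of $a$ is $(w_v,x_b)$. Therefore

$$\big\|((I-R_a)\otimes I)\,p_v^w\big\|_1=\mathbb E\big[\|(I-R_a)\,p_a^{w_a}\|_1\ \big|\ w_v=w\big].$$

By Jensen's inequality, the root mean square of this quantity is at most $\varepsilon_{l-1}$. The same holds for $b$. We now use

$$I-R_a\otimes R_b=(I-R_a)\otimes I+(R_a\otimes I)(I\otimes(I-R_b))$$

to obtain

$$\big(\mathbb E_w\|p_v^w-(R_a\otimes R_b)p_v^w\|_1^2\big)^{1/2}\le\Lambda\varepsilon_{l-1}.\tag{8}$$

Next, $(R_a\otimes R_b)p_v^w=(D_a\otimes D_b)\theta_w$. In the product $z_v\mu_v$, the norm $\|A_vW_vh_v\|$ cancels. As $A_v$ is invertible, this gives

$$\mathrm{range}\,D_v=(D_a\otimes D_b)(\mathrm{range}\,\Pi_v).$$

So $(D_a\otimes D_b)\Pi_v\theta_w$ belongs to the range of $D_v$. Cauchy–Schwarz under $\mu_a\otimes\mu_b$ gives $\|(D_a\otimes D_b)\theta\|_1\le2S\|\theta\|$. Combining (6), (7) and (8),

$$\varepsilon_l\le\Lambda^2\varepsilon_{l-1}+\Lambda(2S\delta+4\zeta).$$

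For $k\ge2$ we have $\Lambda^2\le5k$ and $\Lambda/(\Lambda^2-1)\le1/2$. Hence $\varepsilon_L\le(5k)^L(S\delta+2\zeta)=\mathcal E$.

**Readout.** Drop the subscript at the root, where the context is $y$. Put $P_j(x)=\Pr(x,t=j)=\mathbb E_y[\Pr(t=j\mid y)\,p^y(x)]$. Then

$$RP_j(x)=k\,\mu(x)\,\langle\mathbb E[z\,\mathbf 1_{t=j}],z(x)\rangle,\qquad\sum_j\|RP_j-P_j\|_1\le\mathcal E.$$

The factor $k\mu(x)$ is non-negative and does not depend on $j$. So the classifier in (a) maximizes $RP_j(x)$. At each $x$ it loses at most $\sum_j|RP_j(x)-P_j(x)|$ against the Bayes classifier, which proves (a).

For (b), we may assume $\mathcal E\le1$. Let $P_+=\mathbb E_y[p^y\otimes p^y]$ and $P_-=\mathbb E_y[p^y]\otimes\mathbb E_y[p^y]$. Applying $R\otimes R$ changes each of them by at most $2\mathcal E+\mathcal E^2\le3\mathcal E$ in $\ell_1$. Moreover,

$$(R\otimes R)(P_+-P_-)(x,x')=k^2\mu(x)\mu(x')\,z(x)^\top B_\circ z(x').$$

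The argument for (a), applied to $P_+/2$ and $P_-/2$, proves (b). ∎

*Comments*: (i) With $\tau_k=0$, $\kappa<\infty$, population averages and exact calibration, the readouts are exactly Bayes-optimal. (ii) No eigenvalue of the data appears in the bound. (iii) Minimizing (4) is an eigenvalue problem. A single large Hebbian step also suffices, at a polynomial cost in the bound (Appendix B.1). (iv) Weights may be shared within a layer, if (2) uses one space $V$ per layer. Drawing each triple from a uniformly random window then gives (6) with an extra factor $\sqrt N$.

The misfit vanishes whenever an exact end-to-end solution exists, in either of the following senses.

**Corollary 3.2.** *Assume $\kappa<\infty$ and one of these conditions.*

1. *For some weights, the output $d(x)\in\mathbb R^k$ of network (3) without normalization satisfies $p^y=\langle\vartheta_y,d\rangle$ for every $y$, with suitable vectors $\vartheta_y$.*
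2. *Positive pairs share $y$, and some encoder $\phi$ with $k$ outputs, of any architecture, attains the infimum over all score functions of the spectral contrastive loss $\mathbb E_{P_-}[(\phi^\top\phi')^2]-2\,\mathbb E_{P_+}[\phi^\top\phi']$.*

*Then local-SSL at width $k$ reaches excess error $\epsilon$ on all labels and on the pair task, with probability $0.99$, in time $\mathrm{poly}(\kappa,S,N^{\log_2k},1/\epsilon)$.*

*Proof.* Since $k^L=N^{\log_2k}$, it suffices to show $\tau_k=0$. In case 1, with the other pixels fixed, $d$ is linear in the $k$ outputs of unit $v$. Their span therefore contains every $p_v^w$.

In case 2, $\phi^\top\phi'=P_+/P_-$ on the support of $P_-$. So the matrix $P_+$ has rank at most $k$, and the $p^y$ span at most $k$ dimensions. So do their marginals on $v$. By (1), a function orthogonal to all these marginals is orthogonal to every $p_v^w$. ∎

### 3.2. Overlapping windows stop errors from compounding

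In Theorem 3.1, each layer may amplify earlier errors by a factor $5k$. We now remove this factor for hidden Markov data.

Let $H_0,\dots,H_N$ be a Markov chain, not necessarily stationary. Draw each pixel $i$ independently given $(H_{i-1},H_i)$, and set $y=(H_0,H_N)$. We place one unit on *every* interval of pixels. Its positive pairs share the two hidden states at the ends of the interval.

**Theorem 3.3.** *Suppose that, for every interval, each value of the pair of end states has probability zero or at least $1/k$. Train the network of Appendix B.3 from the bottom up, using loss (4) and whitening within each unit. With probability at least $1-\beta$, it satisfies conclusions (a) and (b) of Theorem 3.1 with $\mathcal E=\epsilon$. The time and sample size are $\mathrm{poly}(N,S,k,1/\epsilon,1/\beta)$.*

The proof is in Appendix B.3. A unit combines all ways of splitting its window, with signs chosen so that the first-order errors of the lower units cancel.

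Transitions and emissions may be singular. For example, a chain that starts uniformly and tracks the parity of a secret set of pixels satisfies the hypothesis with $k=4$. Learning that parity from labeled images takes exponentially many statistical queries (Blum et al., 1994).

### 3.3. Comparison with backpropagation

We now train network (3), with unshared weights, from end to end. Let $\Theta$ collect all parameters, and let $r(x,x')=z(x)^\top Bz(x')$ be the top score. The BP-SSL gradient is

$$g(\Theta)=-\mathbb E_{P_+}[\mathrm{clip}\,\nabla_\Theta r]+\tfrac12\,\mathbb E_{P_-}[\mathrm{clip}\,\nabla_\Theta r].$$

Here $\mathrm{clip}$ rescales a vector to norm at most $Q$, and the gradient is set to zero where it is undefined. At each step, the optimizer receives $g(\Theta)$ plus independent $\mathcal N(0,\sigma^2I)$ noise.

A *flip* changes the signs of some columns of the first-layer matrices. We assume that the initial law is invariant under flips and that the optimizer commutes with them. This covers Gaussian and uniform orthonormal initialization, momentum, Adam, weight decay and orthonormalization of rows.

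**Theorem 3.4.** *Let $\rho=\max_{x,y}p^y(x)$ and $\Delta=\sqrt\rho\,(1+Q\sqrt T/\sigma)$. After $T$ steps of BP-SSL, the sign of $r$, with ties broken at random, has expected accuracy at most $1/2+\Delta$ on the pair task. For each label $t\in\{\pm1\}$, the expected norm of $\mathbb E[t\,z(x)]$ is at most $\Delta$.*

The proof is in Appendix B.4. It uses the comparison with a noise-only trajectory due to Abbe & Sandon (2020). The phenomenon is related to barren plateaus of global cost functions (Cerezo et al., 2021).

As an example, take any $k$ binary images, and flip each pixel with probability $1/4$. Then $\kappa=1$, $\tau_k=0$ and $\rho=(3/4)^N$. For fixed $k$, local-SSL approaches the Bayes error in polynomial time. If $Q/\sigma$ is polynomial, BP-SSL stays at chance for exponentially many steps. This separation concerns architecture (3), and other architectures can learn these data by BP.

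### 3.4. Synergy is an obstacle for global learning too

Suppose that positive pairs share only $y$. A feature with $\mathbb E[g(x_v)\mid y]=0$ is then uncorrelated with every function of the other view. Direct feedback from the top layer therefore gives it no cross-view correlation either. The next result shows that the dependence on $\kappa$ is not specific to local rules.

**Proposition 3.5.** *Let $\kappa_0^2\ge2L$ and $\eta=2L/\kappa_0^2$. There are $2^N$ data distributions with synergy at most $\kappa_0$, with $\tau_{2L}=0$, and with optimal pair accuracy at least $3/4-2\eta$, such that the following holds. Consider an algorithm that sees only $T$ expectations of $[-1,1]$-valued functions under $P_+$ or $P_-$, each with adversarial error up to $4\eta$. For each value of its random seed, its pair accuracy can be held to at most $1/2+2\eta$ on all but $(T+1)/\eta^2$ of these distributions.*

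The proof is in Appendix B.5. Any efficient gradient method thus needs a precision that grows polynomially with $\kappa$.

## 4. Discussion

Greedy compression is safe when every feature that matters in context is also correlated across views. Pixelwise augmentations and inpainting guarantee this for all data. This suggests why locality can cost little in self-supervised learning, and the argument needs no alignment between local and BP gradients.

The results have limits. They concern quadratic units trained one layer at a time, and do not cover ReLU networks under CLAPP++. We report no experiments. Because of the factor $(5k)^L$, Theorem 3.1 is informative only when the misfit is very small, and we do not know whether this factor can be removed for all data. Crops and global color changes are not pixelwise, so their synergy would have to be bounded separately. Inpainting pairs, and the pairs of Section 3.2, must be supplied by the environment.

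**Biological plausibility.** With the reference held fixed, the gradient of (4) gives the three-factor update of CLAPP, $\Delta W_{ji}\propto\gamma\,(Bc)_j\,h_i$, with $\gamma\in\{1,-1/2\}$. Products of activities are differences of squared responses, and divisive normalization is widespread in cortex (Carandini & Heeger, 2012). The additional ingredient is a homeostatic rule that decorrelates spontaneous activity. Orthonormalization and gain control are local to a unit. We have not reduced them to operations at single synapses.

## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

## A. Local-SSL Algorithm

For each layer from the bottom up, and each unit $v$ in it with children $a,b$:

1. Draw $n$ fresh triples. Let $\widehat C$ be the symmetric part of $\widehat{\mathbb E}[(h-\tfrac12h^-)h'^\top]$.
2. Take as rows of $W$ the $k$ eigenvectors of $\widehat C$ with largest absolute eigenvalues. Set $B=W\widehat CW^\top$.
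3. Put $u=Wh$, and define
$$\mathcal G(A)=\mathbb E_{\mu_a\otimes\mu_b}\Big[\frac{Auu^\top A^\top}{\|Au\|}\Big].$$
Starting from $A=I$, repeat $A\leftarrow\widehat{\mathcal G}(A)^{-1/2}A$, estimating $\mathcal G$ from fresh spontaneous activity each time. Lemma B.2 gives the number of repetitions.
4. To emit spontaneous activity, draw independent spontaneous outputs of the children. Accept with probability $\|Au\|/\|A\|$, and otherwise draw again.

## B. Proofs

### B.1. The local loss

**Lemma B.1.** *Step 2 minimizes (4). With probability at least $1-\beta$, inequality (6) holds at every unit.*

*Proof.* Since $W$ has orthonormal rows,

$$2\mathcal L_v=\|\widehat C-W^\top BW\|_F^2-\|\widehat C\|_F^2.$$

So a minimizer makes $W^\top BW$ a best approximation of $\widehat C$ of rank at most $k$, which is what step 2 computes.

Condition on the lower layers. Put $\theta_s=\mathbb E[h\mid s_v=s]$ and $\bar\theta=\mathbb Eh$, and define

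$$\Gamma=\mathbb E[hh'^\top]=\mathbb E[\theta_s\theta_s^\top],\qquad C=\mathbb E\widehat C=\Gamma-\tfrac12\bar\theta\bar\theta^\top.$$

Then $\Gamma/2\preceq C\preceq\Gamma$. Each summand of $\widehat C$ has Frobenius norm at most $3/2$. By Chebyshev's inequality and a union bound, with probability at least $1-\beta$ every unit satisfies

$$\|\widehat C-C\|_F\le\tfrac32\sqrt{N/(\beta n)}.$$

Let $V$ attain the minimum in (2) for this window. Let $P$ be the orthogonal projector onto $\{\sum_xf(x)h(x):f\in V\}$. Since $\|h\|\le1$, Jensen's inequality gives

$$\mathrm{tr}((I-P)C)\le\mathbb E\|(I-P)\theta_s\|^2\le\mathbb E\|(I-P)\theta_w\|^2\le\tau_k^2.$$

Hence the truncation $C_k$ of $C$ to its top $k$ eigenvalues satisfies $\|C-C_k\|_F\le\mathrm{tr}(C-C_k)\le\tau_k^2$. Set $\xi=\|\widehat C-C_k\|_F\le\|\widehat C-C\|_F+\tau_k^2$. Optimality and the triangle inequality give

$$\|W^\top BW-C_k\|_F\le2\xi.\tag{9}$$

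Thus $(I-\Pi)C_k(I-\Pi)$ has rank at most $k$ and Frobenius norm at most $2\xi$. Its trace is at most $2\sqrt k\,\xi$. Applying (1) to each coordinate of $(I-\Pi)h$ yields

$$\mathbb E\|(I-\Pi)\theta_w\|^2\le\kappa^2\,\mathrm{tr}((I-\Pi)\Gamma)\le2\kappa^2(2\sqrt k\,\xi+\tau_k^2)\le6\kappa^2\sqrt k\Big(\tau_k^2+\sqrt{\tfrac N{\beta n}}\Big).$$

This implies (6). ∎

**One Hebbian step suffices.** Let $W_0$ have independent standard Gaussian entries. The optimal lateral matrix is $B_0=W_0\widehat CW_0^\top$, and the batch update is proportional to $B_0W_0\widehat C$. Replace step 2 by orthonormalizing the rows of this update, completing to $k$ rows if needed.

Almost surely $B_0$ and $W_0\widehat C$ have the same rank, hence the same column space. The symmetric matrix $B_0$ is injective on that space, so $W_0\widehat C(I-\Pi)=0$. Let $U$ have $k$ orthonormal columns whose span contains the range of $C_k$. Then

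$$\|C_k(I-\Pi)\|_F\le\|(W_0U)^{-1}\|\,\|W_0(\widehat C-C_k)\|_F.$$

A standard Gaussian $k\times k$ matrix $X$ satisfies $\Pr(\|X^{-1}\|\ge a)\le2.35\sqrt k/a$ (Sankar et al., 2006). The second factor has mean square $k\xi^2$. So with probability at least $1-2\beta'$, the product is at most $2.35\,k\,\beta'^{-3/2}\xi$. This replaces $2\xi$ in the trace bound above.

### B.2. Gain control

**Lemma B.2.** *With probability at least $1-\beta$, step 3 calibrates all units within $\mathrm{poly}(S,k^L,1/\zeta,1/\beta)$ operations.*

*Proof.* Suppose the children are calibrated and have dimension $m\le S$. Under $\mu_a\otimes\mu_b$ we have $\|u\|\le1$ and $\mathbb E[uu^\top]\succeq I/(4m^2)$. Since $\|Au\|\le\|A\|$,

$$\mathcal G(A)\succeq\frac{AA^\top}{4m^2\|A\|}.\tag{10}$$

In particular $e^{-r_0}I\preceq\mathcal G(I)\preceq I$, where $r_0=\log(4S^2)$.

Put $\eta=\zeta/16$. Suppose that $e^{-r}I\preceq\mathcal G\preceq e^rI$ and $e^{-\eta}\mathcal G\preceq\widehat{\mathcal G}\preceq e^\eta\mathcal G$. One update changes every $\|Au\|$ by a factor between $e^{-(r+\eta)/2}$ and $e^{(r+\eta)/2}$. The new $\mathcal G$ is therefore within these factors of $\widehat{\mathcal G}^{-1/2}\mathcal G\,\widehat{\mathcal G}^{-1/2}$. So $r$ can be replaced by $r/2+3\eta/2$.

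After $\lceil\log_2(r_0/\eta)\rceil$ updates, $r\le4\eta$. The eigenvalues of $G_v=k\,\mathcal G/\mathrm{tr}\,\mathcal G$ then lie in $[e^{-8\eta},e^{8\eta}]$, which gives (5).

Throughout, $r\le r_0$, so (10) gives $\|A\|\le16S^4$. This bounds each summand of $\widehat{\mathcal G}$. By Chebyshev's inequality, $\mathrm{poly}(S,N,1/\zeta,1/\beta)$ samples per update make all estimates accurate, with total failure probability at most $\beta/2$.

Step 4 samples exactly from $\mu_v$. Its acceptance probability is $\mathrm{tr}\,\mathcal G/\|A\|$, which is at least $1/(4m^2)$ by (10). Since $m=k$ above the first layer, one sample from layer $l$ has expected cost at most $\mathrm{poly}(S)(8k^2)^l$. Markov's inequality bounds the total cost, with a further failure probability $\beta/2$. ∎

### B.3. Proof of Theorem 3.3

The unit on an interval $J$ outputs a vector $z_J$ and a non-negative multiple $d_J$ of it. Define

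$$R_Jf=\Big\langle\sum_xf(x)z_J(x),\,d_J\Big\rangle,\qquad Q_J=I-R_J.$$

Let $p_J^s$ be the law of $x_J$ given the end states $s$. The *error* of the unit is $\max_s\|Q_Jp_J^s\|_1$, over values $s$ of positive probability. Its *size* is the larger of $\max_x\|z_J\|$ and $\sum_x\|d_J\|$. For a single pixel, $z=d$ is the one-hot vector. For the empty interval, $z=d=1$. Both have $Q=0$.

Put $e=100k^2\alpha^{2/3}$ and $K=S+3k/\alpha$. Choose $\alpha$ inverse-polynomially small, so that $2Ne^2\le\alpha$ and $e\le\epsilon$. We show by induction on length that every unit has error at most $e$ and size at most $K$. The readout step of Theorem 3.1 then finishes the proof, because it uses only the error bound and the fact that $d$ is a non-negative multiple of $z$.

Fix $J$ with $|J|\ge2$, and drop its subscript. Let $\pi_s$ be the probability of $s$, and let $p=\sum_s\pi_sp^s$. There are at most $k$ values of $s$, and $p^s\le kp$.

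**Step 1: combine the splits.** There are $|J|$ splits $J=U\,i\,V$ around a pixel $i$, where $U$ and $V$ may be empty. There are $|J|-1$ splits $J=UV$ into non-empty parts. Concatenating over all of them, define

$$h=(z_U\otimes z_i\otimes z_V)_{UiV}\oplus(z_U\otimes z_V)_{UV},\qquad g=(d_U\otimes d_i\otimes d_V)_{UiV}\oplus(-d_U\otimes d_V)_{UV}.$$

Every non-empty proper prefix or suffix occurs once in each family of splits. So the terms linear in $Q$ cancel:

$$\sum_{UiV}R_U\otimes I\otimes R_V-\sum_{UV}R_U\otimes R_V=I+\sum_{UiV}Q_U\otimes I\otimes Q_V-\sum_{UV}Q_U\otimes Q_V.$$

The left side has the form of the tangent projector for tensor trains (Lubich et al., 2015).

Given $s$ and the hidden states at the cuts, the parts of a split are independent. Each of the fewer than $2N$ terms containing $Q$ therefore maps $p^s$ to a function of $\ell_1$ norm at most $e^2$. With $\theta_s=\mathbb E[h\mid s]$ and $\tilde p^s=\langle\theta_s,g\rangle$, we obtain

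$$\|\tilde p^s-p^s\|_1\le2Ne^2\le\alpha.$$

Both $\max_x\|h\|$ and $\sum_x\|g\|$ are at most $K'=2NSK^2$.

**Step 2: minimize the local loss.** Minimize (4) with input $h$. Let $F=(2B_+)^{1/2}W$, where $B_+$ is the positive part of $B$. Let $\hat\theta$ be the batch mean of $h$, and put $\delta=\alpha^2/(kK'^2)$.

Define $\Gamma$, $C$ and $\bar\theta$ as in Lemma B.1. Here $C$ has rank at most $k$. Projection onto the positive semidefinite cone does not increase Frobenius distances. So by (9) and Chebyshev's inequality, a polynomial batch gives

$$\|F^\top F-2C\|\le\delta,\qquad\|\hat\theta-\bar\theta\|\le\delta.$$

Set

$$u=Fg,\qquad q=\max\big(\langle\hat\theta,g\rangle,\ \|u\|/\sqrt{2k}\big),\qquad\phi=u/q.$$

Then $\|\phi\|\le\sqrt{2k}$ and $q\phi=u$.

We have $\theta_s\theta_s^\top\preceq k\Gamma\preceq k(F^\top F+\delta I)$. Hence $\theta_s=F^\top b_s+\sqrt\delta\,b'_s$ for some vectors with $\|b_s\|,\|b'_s\|\le\sqrt k$. This gives

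$$\|\langle b_s,u\rangle-p^s\|_1\le2\alpha.\tag{11}$$

Next, $F^\top F\preceq2\Gamma+\delta I$ and $\sum_s\pi_s(p^s)^2\le kp^2$. So, pointwise,

$$\frac{\|u\|}{\sqrt{2k}}\le p+\frac1{\sqrt k}\sum_s\sqrt{\pi_s}\,|\tilde p^s-p^s|+\sqrt\delta\,\|g\|.$$

Each of the last two terms sums over $x$ to at most $\alpha$. Also $\|\langle\hat\theta,g\rangle-p\|_1\le2\alpha$. Together with (11) and $|\langle b_s,\phi\rangle|\le\sqrt2\,k$, these bounds yield

$$\|q-p\|_1\le4\alpha,\qquad\|p\,\langle b_s,\phi\rangle-p^s\|_1\le7k\alpha.\tag{12}$$

**Step 3: whiten and normalize.** Let $\eta=\alpha^{4/3}$. Using two fresh batches from $p$, compute in turn

$$\Sigma=\widehat{\mathbb E}[\phi\phi^\top]+\eta I,\qquad\omega=\frac1{\max(1,\|\Sigma^{-1/2}\phi\|)},\qquad M=\widehat{\mathbb E}[\omega\phi\phi^\top]+\eta I.$$

Polynomial batches make both averages accurate to $\eta/2$ in operator norm. The outputs of the unit are

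$$z=\omega M^{-1/2}\phi,\qquad d=qM^{-1/2}\phi.$$

We first bound the size. We have $\omega\ge\omega_0:=\sqrt{\eta/(2k)}$, so

$$M\succeq\omega_0\big(\mathbb E_p[\phi\phi^\top]+\tfrac\eta2I\big)\succeq\tfrac{\omega_0}3\Sigma.$$

Thus $\|z\|\le\sqrt{3/\omega_0}\le3k^{1/4}\alpha^{-1/3}$. Also $\sum_x\|d\|\le(1+4\alpha)\sqrt{2k/\eta}$. Both are at most $K$.

For the error, put $\Delta=\sum_xp^sz-M^{1/2}b_s$. Then $Rp^s-\langle b_s,u\rangle=\langle\Delta,d\rangle$, and

$$\Delta=\sum_x\big(p^s-p\langle b_s,\phi\rangle\big)z+M^{-1/2}\big(\mathbb E_p[\omega\phi\phi^\top]-M\big)b_s.$$

By (12) and $M\succeq\eta I$,

$$\|\Delta\|\le21k^{5/4}\alpha^{2/3}+\tfrac32\sqrt{k\eta}\le23k^{5/4}\alpha^{2/3}.$$

Since $\mathbb E_p[\phi\phi^\top]\preceq\Sigma$, we have $\mathbb E_p[1/\omega]\le1+\sqrt k$. We also have $\mathbb E_p[\omega\phi\phi^\top]\preceq M$. Write $q=p+(q-p)$, and apply Cauchy–Schwarz to the first part:

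$$\|\langle\Delta,d\rangle\|_1\le\Big(\sqrt{1+\sqrt k}+4\alpha\sqrt{2k/\eta}\Big)\|\Delta\|\le3k^{1/4}\|\Delta\|.$$

With (11), the error is at most $2\alpha+69k^{3/2}\alpha^{2/3}\le e$. This closes the induction. All averaged quantities are polynomially bounded, and a union bound over the at most $N^2$ units gives probability $1-\beta$. ∎

### B.4. Proof of Theorem 3.4

The columns of a first-layer matrix $W_v$ are indexed by the values of $x_v$. Let $f$ be a uniformly random flip, with signs $f_{v,x_v}$. Put $\chi(x)=\prod_vf_{v,x_v}$, where the product runs over the first layer.

Each unit is odd in each child. So $f$ multiplies $z(x)$ by $\chi(x)$, and multiplies $r(x,x')$ by $\chi(x)\chi(x')$. It multiplies the clipped gradient by $\chi(x)\chi(x')$ as well, up to an isometry that does not depend on the images.

Let $(x,x')$ and $(\tilde x,\tilde x')$ be independent pairs, both from $P_+$ or both from $P_-$. The average $\mathbb E_f[\chi(x)\chi(x')\chi(\tilde x)\chi(\tilde x')]$ is one if the four values pair up in every first-layer window, and zero otherwise. This pairing determines $x$ from the other three images, so it has probability at most $\rho$. Hence, for every bounded vector function $\psi$,

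$$\mathbb E_f\big\|\mathbb E_{P_\pm}[\chi(x)\chi(x')\psi(x,x')]\big\|^2\le\rho\,\max\|\psi\|^2.\tag{13}$$

Consider a reference run in which the optimizer receives only the noise. Its parameters have a flip-invariant law at every step. By (13), $\mathbb E\|g(\Theta)\|^2\le\frac94Q^2\rho$ along this run. The chain rule bounds the relative entropy of the reference run with respect to the true run by $9TQ^2\rho/(8\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $Q\sqrt{T\rho}/\sigma$.

The pair accuracy is $\frac12+\frac14(\mathbb E_{P_+}\mathrm{sign}\,r-\mathbb E_{P_-}\mathrm{sign}\,r)$. In the reference run, (13) bounds its expectation by $\frac12+\frac12\sqrt\rho$. Likewise, $\mathbb E_f[\chi(x)\chi(\tilde x)]=\mathbf 1_{x=\tilde x}$ bounds the expected norm of $\mathbb E[tz]$ by $\sqrt\rho$. Both quantities lie in $[0,1]$, so passing to the true run adds at most the total variation distance. ∎

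### B.5. Proof of Proposition 3.5

Each pixel holds two signs, and a secret in $\{1,2\}^N$ selects one sign per pixel. Let $\chi_v$ be the product of the selected signs in window $v$, and let $\chi$ be this product at the root.

The sources are the pairs $(l,b)$ with $1\le l\le L$ and $b=\pm1$. Given $(l,b)$, the image is uniform subject to $\chi_v=b$ for all windows in layer $l$. Each source with $l<L$ has probability $\kappa_0^{-2}$. The two sources with $l=L$ share the remaining mass equally, so each has probability at least $\kappa_0^{-2}$. Positive pairs share the source.

Take $v$ in layer $j\ge1$. If $l\le j$, then $p_v^w$ is the marginal on $v$ of the source $(l,b)$. If $l>j$, it is the marginal of $(j,+1)$ or $(j,-1)$. Hence $\tau_{2L}=0$, and

$$\mathbb E\big[\mathbb E[g\mid w_v]^2\big]\le\max_y\mathbb E[g\mid y]^2\le\kappa_0^2\,\mathbb E[g(x_v)g(x'_v)].$$

Let $U$ be the uniform law on pairs. In total variation, $P_+$ is within $\eta$ of $(1+\chi(x)\chi(x'))\,U$, and $P_-$ is within $2\eta$ of $U$. So the classifier $\chi(x)\chi(x')$ has accuracy at least $3/4-2\eta$.

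Answer each query $\psi$ by $\mathbb E_U\psi$, and treat the final classifier as one more query. The functions $\chi(x)\chi(x')$ for different secrets are orthonormal under $U$. By Bessel's inequality, each query has correlation larger than $\eta$ in absolute value with at most $\eta^{-2}$ of them.

For every other secret, all answers are correct to within $4\eta$. The final classifier then has accuracy at most $\frac12+\frac14(3\eta+4\eta)\le\frac12+2\eta$. ∎
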